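# A SHORT PROOF OF STRONG CONVERGENCE TO COMMON SOLUTIONS OF VECTOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS ON COMPACT CONVEX SETS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Farid and Kazmi proved that a shrinking projection scheme converges strongly to a common solution of finitely many monotone vector equilibrium problems and fixed point problems on compact convex sets. Their bimappings satisfy cone continuity and quasiconvexity conditions, and their mappings are closed, asymptotically regular and generalized asymptotically quasi $\phi$-nonexpansive. We give a short proof of the full theorem, including the existence of the resolvents. One inequality, obtained by averaging the three-point identity, shows both that the scheme never discards a solution and that its limit is a solution. Beyond basic properties of the duality mapping, the proof quotes only Brouwer's fixed point theorem. It is valid in every reflexive, smooth and strictly convex space, so uniform smoothness and the Kadec-Klee property can be removed from the theorem.

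**KEYWORDS:** Vector equilibrium problem; Common fixed point; Shrinking projection method; Three-point identity.

**AMS Subject Classification:** 47H10, 47J25, 49J40.

## 1. INTRODUCTION

In what follows, $E$ is a reflexive, smooth and strictly convex real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. The real Banach space $Y$ is ordered by a closed, convex, pointed cone $P\neq Y$, and a point $e\in\operatorname{int}P$ is fixed. We write $B(E,Y)$ for the space of bounded linear operators from $E$ to $Y$, and $\langle x,L\rangle$ for the value at $x$ of a functional or operator $L$.

The equilibrium problem of Blum and Oettli [4] asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$, where $F$ is real valued. Farid and Kazmi [9] considered a vector version. Given $F,\psi:C\times C\to Y$ and $A:C\to B(E,Y)$, put

$$H(x,y)=F(x,y)+\langle y-x,Ax\rangle+\psi(y,x)-\psi(x,x).\tag{1.1}$$

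Their generalized mixed vector equilibrium problem (in short, GMVEP) is to find a point of

$$\operatorname{Sol}(H)=\{x\in C: H(x,y)\in P,\ \forall y\in C\}.\tag{1.2}$$

For $Y=\mathbb R$ and $P=[0,\infty)$, this covers scalar equilibrium problems and variational inequalities. A *system of unrelated* GMVEPs consists of such problems $H_i$, each on its own set $K_i$, and asks for a common solution. Here the solution must also belong to the fixed point sets $\operatorname{Fix}(S_i)$ and $\operatorname{Fix}(T_i)$ of given mappings.

The *normalized duality mapping* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The *Lyapunov functional* is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.$$

Expanding the terms gives the *three-point identity*

$$\phi(w,a)=\phi(w,u)+\phi(u,a)+2\langle w-u,Ju-Ja\rangle.\tag{1.3}$$

When $\phi(\cdot,x)$ has exactly one minimizer on a set $D$, that point is the *generalized projection* $\Pi_Dx$ of Alber [1].

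**Definition 1.1.** A mapping $T:C\to C$ is called:

(i) *closed* if $v_n\to v$ and $Tv_n\to v'$ imply $Tv=v'$;

(ii) *asymptotically regular* if $\sup_{x\in B}\|T^{n+1}x-T^nx\|\to0$ for each bounded $B\subset C$;

(iii) [14] *generalized asymptotically quasi $\phi$-nonexpansive*, with nonnegative sequences $\zeta_n\to0$ and $\xi_n\to0$, if $\operatorname{Fix}(T)\ne\emptyset$ and

$$\phi(w,T^nx)\le(1+\zeta_n)\phi(w,x)+\xi_n,\quad\forall x\in C,\ w\in\operatorname{Fix}(T),\ n\ge1.$$

In 2008, Takahashi, Takeuchi and Kubota [15] introduced the shrinking projection method in Hilbert space. In 2009, Takahashi and Zembayashi [16] used resolvents of scalar equilibrium problems in a hybrid method in Banach space. In the same year, Kimura and Takahashi [12] simplified the analysis of the shrinking method by first identifying the limit as a projection onto the intersection of the shrinking sets. Liu, Chang and Zuo [13] treated scalar mixed equilibrium problems and asymptotically quasi $\phi$-nonexpansive mappings in the same class of spaces as [12]. Bauschke, Chen and Wang [3] gave an abstract finite-dimensional treatment of the method.

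In 2016, Farid and Kazmi [9, Theorem 3.3] proved the theorem that concerns us; see Kazmi and Ali [11] for a related system. Their scheme averages the three vectors $Jx_n$, $JT_i^nx_n$, $JS_i^nx_n$ and then applies a resolvent. With two vectors, as in [12], the limit of the second can be read off from the limits of the first and of the average. With three this is no longer possible, and [9] separates the terms by a uniform convexity inequality in $E^*$ of the type due to Xu [18]. A modulus of uniform convexity is also used for three-term averages in the recent work of Uba [17, Lemma 4.4].

The purpose of this paper is to prove the theorem of Farid and Kazmi by a simpler route. We treat the average and the resolvent as one step and compare each averaged point directly with the output of the resolvent (Lemma 3.2). The terms that separate the two mappings then come from (1.3) itself. No modulus of convexity is needed, and the intermediate iterates need not be shown to converge. The compactness and semicontinuity already assumed in [9] take care of all passages to the limit.

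The ingredients have the following origins. The identification of the limit follows the idea of [12], and testing the shrinking sets at the limit occurs in [12] and [3]. The existence proof for the resolvent is the classical argument of Fan and Browder [8, 5]; see [2] for related results on strong vector equilibria. For a single point, Lemma 3.2 is the usual resolvent inequality of [16] and [9, Lemma 3.2]. For convex minimization, its analogues with one and two proximal centres appear in Chen and Teboulle [6] and Ghadimi and Lan [10]. Our contribution is to use the version with several centres in place of the chain of estimates in [9].

## 2. PRELIMINARIES AND NOTATIONS

We use the following textbook facts about a reflexive, smooth and strictly convex space [7]: $\|\cdot\|^2$ is strictly convex, and $J$ is single valued, bijective and norm-to-weak$^*$ continuous.

Since $\|Jy\|=\|y\|$, it follows that $\langle x,Jy\rangle$ and $\phi(x,y)$ are jointly norm continuous in $(x,y)$. Also, $\phi(\cdot,y)$ is strictly convex and nonnegative, so $y$ is its only zero. Continuity and strict convexity show that $\Pi_D$ is defined for each nonempty compact convex set $D$.

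Finally, $e\neq0$ because $P\ne Y$. As $P$ is pointed, $te\in P$ holds exactly when $t\ge0$.

**Lemma 2.1.** *If $a_n\to p$, $\phi(a_n,b_n)\to0$ and $\{b_n\}$ lies in a compact set, then $b_n\to p$.*

*Proof.* Each cluster point $b$ of $\{b_n\}$ satisfies $\phi(p,b)=0$, so $b=p$. □

**Definition 2.2.** A mapping $f:C\to Y$ is called:

(i) *lower $P$-continuous* if, for each $v\in C$ and each neighborhood $V$ of $0$ in $Y$, we have $f(x)\in f(v)+V-P$ for all $x\in C$ near $v$;

(ii) *proper $P$-quasiconvex* if, whenever $v$ lies on a segment $[x,y]\subset C$, at least one of $f(x)$, $f(y)$ belongs to $f(v)+P$.

For $H:C\times C\to Y$, $r>0$ and $z\in E$, put

$$G_{r,z}(x,y)=H(x,y)+\frac er\langle y-x,Jx-Jz\rangle.$$

**Assumption 2.3.** *For all $x,y\in C$, $r>0$ and $z\in E$:*

(i) *$H(x,x)\in P$;*

(ii) *$H(x,y)+H(y,x)\in-P$;*

(iii) *$H(\cdot,y)$ is lower $P$-continuous;*

(iv) *$G_{r,z}(x,\cdot)$ is proper $P$-quasiconvex.*

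**Remark 2.4.** The hypotheses of [9] imply Assumption 2.3 for the bimapping (1.1). They include $F(x,x)\in P$, which is (i). They also require $F$ and $A$ to be $P$-monotone and $\psi$ to be $P$-skew symmetric. This means that each bracket in

$$\begin{aligned}H(x,y)+H(y,x)={}&[F(x,y)+F(y,x)]+[\langle y-x,Ax-Ay\rangle]\\&+[\psi(x,y)+\psi(y,x)-\psi(x,x)-\psi(y,y)]\end{aligned}$$

lies in $-P$, which gives (ii). Next, [9, Assumption 2.6(v)] says that $G_{r,z}(\cdot,y)$ is lower $P$-continuous. This gives (iii), since $H(\cdot,y)$ differs from it by a continuous mapping. Finally, (iv) is [9, Assumption 2.6(vii)]. The value of $r$ there is immaterial, since for fixed $x$ the vector $(Jx-Jz)/r$ runs through $E^*$ as $z$ runs through $E$.

**Lemma 2.5.** *Let $f:C\to Y$ be lower $P$-continuous, $v_n\to v$ in $C$ and $t_n\to t$ in $\mathbb R$. If $f(v_n)+t_ne\in P$ for all $n$, then $f(v)+te\in P$.*

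*Proof.* Let $\epsilon>0$. For large $n$ we have $f(v_n)\in f(v)+b_n-P$ with $\|b_n\|<\epsilon$, and hence $f(v)+b_n+t_ne\in P$. Letting $n\to\infty$ gives $\operatorname{dist}(f(v)+te,P)\le\epsilon$. Since $\epsilon$ is arbitrary and $P$ is closed, the claim follows. □

## 3. MAIN RESULTS

We first construct the resolvent. It is denoted by $T_r$ in [9]; we write $R_r$ to distinguish it from the mappings $T_i$.

**Theorem 3.1.** *Let $C$ be compact and let $H$ satisfy Assumption 2.3. For each $r>0$ and $z\in E$, exactly one point $u=R_rz$ of $C$ satisfies*

$$G_{r,z}(u,y)\in P,\quad\forall y\in C.\tag{3.1}$$

*Moreover,*

$$\langle w-u,Ju-Jz\rangle\ge0,\quad\forall w\in\operatorname{Sol}(H).\tag{3.2}$$

*Proof.* The set $D(y)=\{x\in C:G_{r,z}(x,y)\in P\}$ contains $y$, and it is closed by Lemma 2.5. Suppose that (3.1) has no solution. By compactness, $D(y_1)\cap\dots\cap D(y_m)=\emptyset$ for some $y_1,\dots,y_m\in C$. With $d_j(x)=\operatorname{dist}(x,D(y_j))$, the formula

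$$x\longmapsto\frac{\sum_jd_j(x)y_j}{\sum_jd_j(x)}$$

defines a continuous self-mapping of the finite-dimensional compact convex set $\operatorname{conv}\{y_1,\dots,y_m\}$. By Brouwer's theorem it has a fixed point $x$. This point is a convex combination of those $y_j$ for which $x\notin D(y_j)$. By Assumption 2.3(iv) and induction on the number of points, one of these $y_j$ satisfies

$$G_{r,z}(x,y_j)\in G_{r,z}(x,x)+P\subset P.$$

Thus $x\in D(y_j)$, a contradiction.

Now let $u$ and $u'$ solve (3.1) for $z$ and $z'$, respectively. Adding $G_{r,z}(u,u')\in P$ to $G_{r,z'}(u',u)\in P$ and using Assumption 2.3(ii), we obtain

$$\langle u'-u,(Ju-Jz)-(Ju'-Jz')\rangle\ge0.$$

For $z'=z$ this says $\phi(u,u')+\phi(u',u)\le0$, so $u=u'$. For $w\in\operatorname{Sol}(H)$ we may take $u'=z'=w$, which gives (3.2). □

The convergence proof rests on the next inequality.

**Lemma 3.2.** *In the setting of Theorem 3.1, let $Jz=\sum_{j=1}^m\lambda^jJa^j$, where $a^j\in E$ and the weights $\lambda^j\ge0$ have sum $1$. Then $u=R_rz$ satisfies*

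$$\phi(w,u)+\sum_j\lambda^j\phi(u,a^j)\le\sum_j\lambda^j\phi(w,a^j),\quad\forall w\in\operatorname{Sol}(H).$$

*Proof.* Put $a=a^j$ in (1.3), multiply by $\lambda^j$ and sum over $j$. The last terms add up to $2\langle w-u,Ju-Jz\rangle$, which is nonnegative by (3.2). □

**Theorem 3.3.** *Let $E$ be reflexive, smooth and strictly convex, and let $I$ be a nonempty index set. For each $i\in I$, let $K_i\subset E$ be nonempty, compact and convex, and let $H_i:K_i\times K_i\to Y$ satisfy Assumption 2.3, with resolvents $R^i_r$. Let $S_i,T_i:K_i\to K_i$ have the three properties of Definition 1.1, with sequences $\{\eta_{n,i}\},\{\varsigma_{n,i}\}$ for $S_i$ and $\{\zeta_{n,i}\},\{\xi_{n,i}\}$ for $T_i$. Suppose that*

$$\Gamma=\bigcap_{i\in I}\big(\operatorname{Fix}(S_i)\cap\operatorname{Fix}(T_i)\cap\operatorname{Sol}(H_i)\big)\ne\emptyset.$$

*For each $i$, let $\alpha_{n,i},\beta^1_{n,i},\beta^2_{n,i},\beta^3_{n,i}\in[0,1]$ and $r_{n,i}>0$ satisfy:*

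(i) *$\beta^1_{n,i}+\beta^2_{n,i}+\beta^3_{n,i}=1$;*

(ii) *$\liminf_{n\to\infty}(1-\alpha_{n,i})\beta^j_{n,i}>0$ for $j=2,3$;*

(iii) *$\inf_nr_{n,i}>0$.*

*Starting from $x_0\in E$ and $C_{1,i}=K_i$, define for $n\ge1$*

$$\begin{aligned}
C_n&=\textstyle\bigcap_{i\in I}C_{n,i},\qquad x_n=\Pi_{C_n}x_0,\\
z_{n,i}&=J^{-1}(\beta^1_{n,i}Jx_n+\beta^2_{n,i}JT_i^nx_n+\beta^3_{n,i}JS_i^nx_n),\\
y_{n,i}&=J^{-1}(\alpha_{n,i}Jx_n+(1-\alpha_{n,i})Jz_{n,i}),\\
u_{n,i}&=R^i_{r_{n,i}}y_{n,i},\\
C_{n+1,i}&=\{v\in C_{n,i}:\phi(v,u_{n,i})\le\phi(v,x_n)+\delta_{n,i}M_n+\mu_{n,i}\},
\end{aligned}\tag{3.3}$$

*where*

$$M_n=\sup_{w\in\Gamma}\phi(w,x_n),\quad\delta_{n,i}=\beta^2_{n,i}\zeta_{n,i}+\beta^3_{n,i}\eta_{n,i},\quad\mu_{n,i}=\beta^2_{n,i}\xi_{n,i}+\beta^3_{n,i}\varsigma_{n,i}.$$

*Then the scheme is well defined, $\Gamma$ is closed and convex, and $x_n\to\Pi_\Gamma x_0$ in norm.*

*Proof.* We omit the index $i$ whenever it is fixed. Put $\epsilon_n=\delta_nM_n+\mu_n$ and

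$$(a_n^1,a_n^2,a_n^3)=(x_n,T^nx_n,S^nx_n),$$

$$\lambda_n^1=\alpha_n+(1-\alpha_n)\beta_n^1,\qquad\lambda_n^j=(1-\alpha_n)\beta_n^j\quad(j=2,3).$$

These weights have sum $1$, and $Jy_n=\sum_j\lambda_n^jJa_n^j$.

*Step 1: each $C_n$ is compact and convex and contains $\Gamma$.* This is clear for $n=1$. If it holds for $n$, then $x_n$ and all the points $u_{n,i}$ are defined. For each $i$ and each $w\in\Gamma$, Lemma 3.2 and Definition 1.1(iii) give

$$\phi(w,u_n)+\sum_j\lambda_n^j\phi(u_n,a_n^j)\le\sum_j\lambda_n^j\phi(w,a_n^j)\le\phi(w,x_n)+\epsilon_n.\tag{3.4}$$

Dropping the sum on the left shows that $\Gamma\subset C_{n+1}$. Since $\phi(\cdot,u_n)-\phi(\cdot,x_n)$ is continuous and affine, $C_{n+1}$ is a closed convex subset of $C_n$.

*Step 2: $\{x_n\}$ converges.* The set $D=\bigcap_nC_n$ is compact and convex and contains $\Gamma$. Let $p=\Pi_Dx_0$. As $p\in C_n$, we have

$$\phi(x_n,x_0)\le\phi(p,x_0).\tag{3.5}$$

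Any cluster point of $\{x_n\}$ lies in $D$, because the sets $C_n$ are closed and decreasing. By (3.5) it minimizes $\phi(\cdot,x_0)$ on $D$, so it equals $p$. Since $C_1$ is compact, $x_n\to p$.

*Step 3: $p\in\Gamma$.* Fix $i\in I$ and $w\in\Gamma$. Both $\Gamma$ and $\{x_n\}$ are bounded, so $\{M_n\}$ is bounded and $\epsilon_n\to0$. From $p\in C_{n+1}$ we get

$$\phi(p,u_n)\le\phi(p,x_n)+\epsilon_n\to0,$$

so $u_n\to p$ by Lemma 2.1. Now (3.4) gives

$$\sum_j\lambda_n^j\phi(u_n,a_n^j)\le\phi(w,x_n)-\phi(w,u_n)+\epsilon_n\to0.$$

By condition (ii) and Lemma 2.1, $T^nx_n\to p$ and $S^nx_n\to p$. Asymptotic regularity yields $T(T^nx_n)\to p$ and $S(S^nx_n)\to p$, and closedness yields $Tp=Sp=p$.

Next, let $v\in K_i$. By the definition of $u_n$,

$$H(u_n,v)+t_ne\in P,\qquad t_n=\frac1{r_n}\sum_j\lambda_n^j\langle v-u_n,Ju_n-Ja_n^j\rangle.$$

The points $u_n,a_n^1,a_n^2,a_n^3$ all tend to $p$, so $t_n\to0$ by condition (iii). Lemma 2.5 gives $H(p,v)\in P$. As $v$ and $i$ were arbitrary, $p\in\Gamma$.

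*Step 4: conclusion.* The point $p$ is the only minimizer of $\phi(\cdot,x_0)$ on $D$, and $p\in\Gamma\subset D$. Hence it is the only minimizer on $\Gamma$, that is, $p=\Pi_\Gamma x_0$. Finally, apply the above with $x_0$ any point of the closed convex hull of $\Gamma$. Then $x_0\in D$, so $x_0=p\in\Gamma$. Thus $\Gamma$ is closed and convex. □

The theorem of Farid and Kazmi is a special case. Its statement in [9] writes $S_i,T_i:K_i\to E$, but the definitions there concern self-mappings and involve all powers at every point of $K_i$. So $S_i$ and $T_i$ map $K_i$ into itself, as above.

**Corollary 3.4** ([9, Theorem 3.3]). *Let $E$ be uniformly smooth and strictly convex, with the Kadec-Klee property, and let $I=\{1,\dots,N\}$. Let $K_i,S_i,T_i$ be as in Theorem 3.3. Define $H_i$ by (1.1), where $F_i,\psi_i$ satisfy [9, Assumption 2.6] and $A_i$ is continuous and $P$-monotone. Suppose that $\Gamma\ne\emptyset$, that $r_{n,i}\ge a>0$, and that $\alpha_{n,i},\beta_{n,i}^j\in(0,1)$ satisfy*

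$$\sum_{j=1}^3\beta^j_{n,i}=1,\qquad\limsup_{n\to\infty}\alpha_{n,i}<1,\qquad\liminf_{n\to\infty}\beta^1_{n,i}\beta^j_{n,i}>0\quad(j=2,3).$$

*Then the sequence $\{x_n\}$ given by (3.3) converges in norm to $\Pi_\Gamma x_0$.*

*Proof.* Uniformly smooth spaces are smooth and reflexive. Assumption 2.3 holds by Remark 2.4. Condition (ii) of Theorem 3.3 follows from $\beta^j_{n,i}\ge\beta^1_{n,i}\beta^j_{n,i}$ and $\limsup_n\alpha_{n,i}<1$. □

The last result is not needed for the theorem of [9]. It shows that the use of Lemma 3.2 does not depend on compactness. Recall that $E$ has the Kadec-Klee property if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$.

**Corollary 3.5.** *Let $E$ be uniformly smooth and strictly convex, with the Kadec-Klee property. Then Theorem 3.3 remains true for closed convex sets $K_i$, provided that $\Gamma$ is bounded and (3.1) is solvable for each $H_i$, $r>0$ and $z\in E$.*

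*Proof.* Uniqueness of the resolvent, (3.2) and Lemma 3.2 did not use compactness. The projections exist because $\phi(\cdot,x_0)$ is coercive and weakly lower semicontinuous. In Step 2, (3.5) makes $\{x_n\}$ bounded, and the same argument with weak cluster points gives $x_n\rightharpoonup p$. Then (3.5) gives $\limsup_n\|x_n\|\le\|p\|$, so $x_n\to p$ by the Kadec-Klee property.

It remains to check Lemma 2.1 for an arbitrary sequence $\{b_n\}$, which is a standard argument. If $a_n\to p$ and $\phi(a_n,b_n)\to0$, then $\|b_n\|\to\|p\|$ and $\langle p,Jb_n\rangle\to\|p\|^2$. Hence $\|Jb_n+Jp\|\to2\|p\|$, and $Jb_n\to Jp$ since $E^*$ is uniformly convex. Therefore

$$\phi(b_n,p)\le2\langle b_n-p,Jb_n-Jp\rangle\to0.$$

So $p$ is the only weak cluster point of the bounded sequence $\{b_n\}$, and the Kadec-Klee property gives $b_n\to p$. □

**Remark 3.6.** The proof of Theorem 3.3 removes the following parts of the argument in [9].

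(i) The separate estimates for $z_{n,i}$, $y_{n,i}$ and $u_{n,i}$, and the uniform convexity inequality [9, Lemma 2.3], are all replaced by (3.4).

(ii) The five Kadec-Klee arguments, for $x_n$, $u_{n,i}$, $y_{n,i}$, $z_{n,i}$ and $S_i^nx_n$, disappear. No limit of $y_{n,i}$ or $z_{n,i}$ is taken.

(iii) The Minty-type argument along segments, carried out twice in [9], is replaced by Lemma 2.5. Consequently the continuity of $A_i$ and conditions (iii), (iv), (vi) of [9, Assumption 2.6] are not used.

(iv) Asymptotic fixed points, the theory of relatively nonexpansive mappings and the variational characterization of $\Pi_C$ play no role. No existence theorem for vector equilibria is quoted, and the closedness and convexity of $\Gamma$ follow from the convergence proof.
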